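# The Price of Separable Approximations in Stochastic Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Powell, Ruszczyński and Topaloglu showed that the optimal solution of a concave two-stage program also solves a suitable separable approximation. We determine how much of this property survives when the first-stage data are random and one approximation must serve all their realizations, as in multistage applications. We consider network problems with $n$ locations, at most $M$ units per location, nonnegative rewards and a fixed rule for breaking ties. We construct instances on which every separable concave approximation earns only a fraction $O(n^{-1/4})$ of the optimal reward. We then prove that the exponent is exact: on every instance, some approximation earns a fraction $n^{-1/4}$, up to a power of $\log(2nM)$. The latter is an existence result. On an instance with two scenarios, learning the slopes while optimizing earns a fraction $O(1/n)$, although an optimal separable approximation exists.

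## 1 Introduction

Our subject is the resource allocation problem

$$J^*=\mathbb E\max_{s\in X(\xi)}\{G(s,\xi)+F(s)\}. \tag{1}$$

The random element $\xi$ takes finitely many values and is observed before the decision is made. The vector $s\in\{0,\dots,M\}^n$ gives the numbers of resources sent to $n$ locations, $G$ is the immediate reward, and $F$ is the expected reward of the following stage. We make three assumptions, in which $e_i$ is the $i$-th unit vector.

**(A1)** $F$ is nondecreasing on $\{0,\dots,M\}^n$, $F(0)=0$, and each difference $F(s+e_i)-F(s)$ is nonincreasing in $s$.

**(A2)** $X(\xi)\subseteq\{0,\dots,M\}^n$ is the set of integer points of an integral polymatroid.

**(A3)** $G\ge0$.

**Example 1.1** Vehicles may be sent to $n$ locations through a network whose integer supplies and capacities depend on $\xi$, and they earn nonnegative revenues on the way. The deliverable vectors satisfy (A2) (Megiddo (1974)). Customer demands $D$, independent of $\xi$, are then revealed. The vehicles serve them according to a transportation problem with optimal value $Q(s,D)$, in which vehicles may stay idle and demand may be lost. Supplies in such a problem are substitutes, so $F(s)=\mathbb EQ(s,D)$ satisfies (A1) (Gale & Politof (1981)).

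A widely used method replaces $F$ by $\bar F(s)=\sum_i\bar f_i(s_i)$, with each $\bar f_i$ concave, and takes the decision

$$s(\xi)=\arg\max_{s\in X(\xi)}\{G(s,\xi)+\bar F(s)\}. \tag{2}$$

Its expected reward is

$$J(\bar F)=\mathbb E\{G(s(\xi),\xi)+F(s(\xi))\}.$$

Ties in (2) must not be resolved by consulting $F$, since $\bar F=0$ would then be optimal whenever $G=0$. We call a separable concave $\bar F$ *admissible* if (2) has a unique solution for every $\xi$. Any such function becomes admissible after an arbitrarily small linear perturbation, which amounts to a fixed tie-breaking rule. The *price of separability* of an instance is $J^*/\max J(\bar F)$, with the maximum taken over admissible functions.

Powell, Ruszczyński & Topaloglu (2002) introduced the SPAR algorithm for learning the slopes of $\bar F$, and found it nearly optimal in experiments with nonseparable network recourse. Their Section 8.1 supports this finding by showing that, for a fixed first stage, some separable approximation has the true optimum as a maximizer. That approximation is built at the optimum, so it depends on the first-stage data. In the multistage fleet models that motivate the method (Godfrey & Powell (2002), Topaloglu & Powell (2006)), the same $\bar F$ is used whichever vehicles and loads turn up. Problem (1) is the simplest model with this feature, and its price of separability limits every procedure for learning $\bar F$.

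Three groups of earlier results bear on this quantity. The first gives constant guarantees for more special models. For example, Rusmevichientong, Sumida & Topaloglu (2020) obtain half of the optimal revenue with linear approximations in an assortment problem where customers arrive one at a time.

The second group concerns selection by individual scores, which is what (2) does when $M=1$ and $G=0$. Kleinberg & Raghu (2018) show that scores cannot select near-optimal teams for some submodular objectives. They, and Sekar, Vojnović & Yun (2021), also give guarantees for particular classes of objectives.

The third group approximates submodular functions pointwise. Goemans, Harvey, Iwata & Mirrokni (2009) prove that every nondecreasing submodular set function vanishing at the empty set is within a factor $O(\sqrt n\log n)$ of the square root of an additive function. For $M=1$ this bounds the price of separability by $O(\sqrt n\log n)$, which is the best general bound that we can derive from earlier work. Pointwise approximation loses a factor $\Omega(n^{1/3}/\log^2n)$ even when arbitrary coverage functions are allowed (see Devanur, Dughmi, Schwartz, Sharma & Singh (2013)).

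We prove that, under (A1)–(A3) and for $n\ge16$, the largest price of separability lies between

$$\tfrac17\lfloor n^{1/4}\rfloor\qquad\text{and}\qquad C\,n^{1/4}\log_2^{13/2}(2nM),$$

where $C$ is an absolute constant. The lower bound uses a network with independent arc capacities. The upper bound makes no attempt to approximate the values of $F$. It exploits the polymatroid structure, without which it is false.

Section 2 interprets separable approximations as priority lists, and Section 3 proves the lower bound. Section 4 contains the main argument for the upper bound, which is completed in Section 5. Section 6 shows that slope learning can lose a factor of order $n$ even when separability costs nothing. Section 7 shows that (A2) and (A3) cannot be dropped.

## 2 Separable Approximations as Priority Lists

We call the pair $(i,l)$, $1\le l\le M$, a *slot*, and $\bar f_i(l)-\bar f_i(l-1)$ its *slope*. Consider an ordering of the slots in which $(i,l)$ precedes $(i,l+1)$. The *greedy procedure* starts at $s=0$ and scans the slots in this order. At $(i,l)$ it increases $s_i$ by one, provided that the result belongs to $X(\xi)$.

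We use two standard properties of integral polymatroids (see Federgruen & Groenevelt (1986), Schrijver (2003)). First, if the slopes are positive and strictly decreasing along the ordering, the greedy procedure finds the unique maximizer of $\bar F$ over $X(\xi)$. Multiplying $\bar F$ by a large constant makes this point the unique solution of (2) for all $\xi$. Thus every ordering is implemented by an admissible function, whatever $G$ may be.

Second, for an integer $1\le m\le M$, the function

$$\rho(A)=\frac1m\max\Big\{\sum_{i\in A}s_i:\ s\in X(\xi),\ s_i\le m\text{ for all }i\Big\} \tag{3}$$

is nondecreasing and submodular, and $\rho(\{i\})\le1$. Suppose that the ordering begins with the first $m$ slots of location $i_1$, then the first $m$ slots of $i_2$, and so on. During this part of the scan, location $i_j$ receives

$$m\big[\rho(\{i_1,\dots,i_j\})-\rho(\{i_1,\dots,i_{j-1}\})\big] \tag{4}$$

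units.

## 3 A Lower Bound for All Separable Approximations

Let $h\ge2$ be an integer, $k=h^2$ and $n=k^2$. The locations are divided into $k$ regions of $k$ locations each, and every location can hold $M$ vehicles. A depot has $kM$ vehicles. The network has three kinds of arcs.

- An arc from the depot to the hub of each region has capacity $kM$ with probability $1/h$, and zero otherwise. In the first case we call the region *busy*.
- An arc from each hub to each location of its region has capacity $M$.
- A direct arc from the depot to each location has capacity $M$ with probability $1/k$, and zero otherwise.

All capacities are independent, and $G=0$. In the next stage each region has a demand of $M$ units, which can be served from any of its locations at a unit reward. Therefore

$$F(s)=\sum_{j=1}^k\min\Big\{M,\sum_{i\in\text{region }j}s_i\Big\}. \tag{5}$$

**Theorem 3.1** *In this instance, for every $M\ge1$, every admissible $\bar F$ satisfies $J(\bar F)\le7n^{-1/4}J^*$.*

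**Proof.** The optimal decision sends $M$ vehicles to every region that can be reached. Counting only direct arcs, we get $J^*\ge(1-1/e)kM$.

Order the slots by nonincreasing slope, keeping $(i,l)$ before $(i,l+1)$. The solution of (2) fills the reachable slots of positive slope in this order, until the vehicles run out. Busy regions contribute at most $kM/h=hM$ to its expected reward. The other regions contribute at most the number of slots filled in them.

Consider the slot that has $t$ predecessors, and let $N_t$ be the number of these predecessors in busy regions. If the slot is filled and its region is not busy, then its direct arc has positive capacity and $N_t<kM$. The last two events are independent.

Suppose that region $j$ contains $t_j\le kM$ of the predecessors. Since $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$,

$$\mathbb Ee^{-N_t/(kM)}=\prod_{j=1}^k\Big(1-\frac{1-e^{-t_j/(kM)}}h\Big)\le e^{-\gamma t},\qquad\gamma=\frac{1-1/e}{hkM}.$$

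Hence $\mathbb P\{N_t<kM\}\le\min\{1,e^{1-\gamma t}\}$. The sum of these bounds over $t\ge0$ is at most $1+2/\gamma$, so

$$J(\bar F)\le hM+\frac1k\Big(1+\frac2\gamma\Big)\le4.3\,hM\le\frac7h\,J^*.\qquad\square$$

Other values of $n\ge16$ are covered by adding unreachable locations. The bound is uniform in $M$, so it persists for arbitrarily large fleets. It concerns separability by location; the function (5) is of course separable in the regional totals.

For $M=1$ the proof also applies when a maximizer in (2) is drawn uniformly at random. The selected locations can then be represented as an initial segment of the reachable ones, with equal slopes ordered at random independently of $\xi$.

## 4 Constructing a Good List

We first prove the upper bound for a normalized problem. For a set function $\varphi$ we write $\varphi(B\mid A)=\varphi(A\cup B)-\varphi(A)$, and we identify $i$ with $\{i\}$. We denote by $B(p)$ a random subset that contains each element of $B$ independently with probability $p$.

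Let $\mathcal I$ have at most $n$ elements. Let $f$ and $\rho$ be nondecreasing submodular functions on the subsets of $\mathcal I$, both zero at the empty set. The function $f$ is deterministic. The function $\rho$ is random, jointly with an ordered set $T=\{t_1,\dots,t_k\}$ of fixed size $k\ge1$, and the pair $(\rho,T)$ takes finitely many values. We assume that, always,

$$\rho(i)\le1\ \ (i\in\mathcal I),\qquad\rho(T)=k,\qquad f(t_j\mid\{t_1,\dots,t_{j-1}\})\ge1\ \ (1\le j\le k). \tag{6}$$

A *list* is a sequence of distinct elements of $\mathcal I$. Given $\rho$, each element $i$ of the list is *accepted* independently with probability $\rho(i\mid\text{predecessors of }i)$. Let $Y$ be the accepted set, and define

$$r=\max_{\text{lists}}\ \mathbb Ef(Y).$$

A random list that is independent of $(\rho,T)$ also satisfies $\mathbb Ef(Y)\le r$. For a set $Y$ and $i=t_j$ we put

$$c_i(Y)=\min\{1,\ f(t_j\mid Y\cup\{t_1,\dots,t_{j-1}\})\}.$$

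**Lemma 4.1** *Fix $(\rho,T)$ satisfying (6), and sets $B,Y,Z\subseteq\mathcal I$.*

*(i) If $T'\subseteq T$, then $\sum_{i\in T'}\rho(i\mid Z)\ge\rho(T'\mid Z)\ge|T'|-\rho(Z)$.*

*(ii) We have $f(B\mid Y)\ge\sum_{i\in B\cap T}c_i(Y)$ and $\sum_{i\in T}(1-c_i(Y))\le f(Y)$. In particular, at most $2f(Y)$ elements of $T$ satisfy $f(i\mid Y)\le1/2$.*

*(iii) Let $U_0\subseteq\dots\subseteq U_q$. If for each of $\nu$ indices $j$ there is an $i\in Y$ with $f(i\mid U_{j-1})-f(i\mid U_j)\ge1/4$, then $f(Y)\ge\nu/4$.*

*(iv) If $u\ge1$, then $\mathbb E\min\{1,\rho(B(1/u)\mid Z)\}\ge\min\{u,\rho(B\mid Z)\}/(2u)$.*

**Proof.** Part (i) follows from submodularity and $\rho(T')=|T'|$.

For the first inequality in (ii), add the elements of $B\cap T$ to $Y$ in the order of $T$. For the second, (6) gives

$$1-c_{t_j}(Y)\le f(t_j\mid\{t_1,\dots,t_{j-1}\})-f(t_j\mid Y\cup\{t_1,\dots,t_{j-1}\}).$$

The right-hand sides sum to $f(T)-f(T\mid Y)\le f(Y)$. The last assertion of (ii) follows from $c_i(Y)\le f(i\mid Y)$.

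For $i\in Y$ we have $f(Y\mid U)=f(i\mid U)+f(Y\mid U\cup i)$, and both terms are nonincreasing in $U$. Thus the nonnegative, nonincreasing sequence $f(Y\mid U_j)$ drops by at least $1/4$ at each of the $\nu$ indices. It starts at no more than $f(Y)$, which proves (iii).

For (iv), let $x_i\in[0,1]$ be the successive increments of $\rho(\cdot\mid Z)$ along an ordering of $B$. Every $B'\subseteq B$ satisfies

$$\min\{1,\rho(B'\mid Z)\}\ge\min\Big\{1,\sum_{i\in B'}x_i\Big\}\ge1-\prod_{i\in B'}(1-x_i).$$

For $B'=B(1/u)$ the last expression has expectation at least $1-e^{-\rho(B\mid Z)/u}$. It remains to use $1-e^{-x}\ge\frac12\min\{1,x\}$. $\square$

Our argument tries three random lists. If a uniformly random order performs badly, the elements form large clusters of substitutes. We then try a few elements from each of many clusters. If this also performs badly, the clusters consume little of the capacity $\rho$, and a list that samples the chosen clusters more densely must accept much of $T$.

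**Theorem 4.2** *Assume (6), and let $L=\log_2(2n)$. Then*

$$r\ge\max\Big\{\frac12,\ \frac{k}{660\,L^{3/2}n^{1/4}}\Big\}.$$

**Proof.** Replacing $\rho$ by $\min\{\rho,k\}$ preserves the assumptions and can only decrease acceptance probabilities. We may therefore assume that $\rho\le k$.

The list of all $i$ with $f(i)\ge1$ contains $T$, so its acceptance probabilities sum to $k$. Hence $r\ge1-1/e>1/2$.

Put $\delta=k/(30L)$ and $a=rk/\delta$. Since $4\cdot30^{3/2}<660$, it suffices to derive a contradiction from

$$256\,nk^2r^4<\delta^6. \tag{7}$$

Note that (7) implies $r<\delta/4$. For $S\subseteq\mathcal I$ define

$$\mu(S)=\mathbb E|T\cap S|,\qquad b(S)=\max_{A\subseteq\mathcal I:\ f(A)\le a}\big|\{i\in S:f(i\mid A)\le1/4\}\big|.$$

We proceed in four stages.

*Stage 1: A uniformly random list.* Fix $S$. We show that

$$\mu(S)\ge k/2\quad\Longrightarrow\quad b(S)\ge\frac{k^2}{16r}, \tag{8}$$

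and that, for $t>0$, every random set $Z\subseteq S$ independent of $(\rho,T)$ satisfies

$$\max_i\mathbb P\{i\in Z\}\le t\quad\Longrightarrow\quad\mathbb E\rho(Z)\le4\delta+2b(S)t. \tag{9}$$

List the elements of $S$ in the order of independent exponential arrival times of rate one. Let $R_t$ and $Y_t$ be the sets that have arrived and have been accepted by time $t$. The processes $\rho(R_t)$ and $f(Y_t)$ have the respective drifts

$$\sum_{i\in S}\rho(i\mid R_t)\qquad\text{and}\qquad\sum_{i\in S}\rho(i\mid R_t)f(i\mid Y_t).$$

Let $\tau$ be the first time at which $f(Y_t)>a$. Before $\tau$, the first drift is at most $b(S)$ plus four times the second. Markov's inequality gives $\mathbb P\{\tau<\infty\}\le r/a=\delta/k$. As $\rho\le k$, we obtain

$$g(t):=\mathbb E\rho(R_t)\le b(S)t+4r+\delta\le b(S)t+2\delta. \tag{10}$$

For $x,y\in[0,1]$ we have $xy\ge x-(1-y)$. By Lemma 4.1(i) and (ii), the second drift is therefore at least

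$$\sum_{i\in T\cap S}\rho(i\mid R_t)c_i(Y_t)\ge|T\cap S|-\rho(R_t)-f(Y_t).$$

Taking expectations and integrating, we get

$$r\ge(\mu(S)-3\delta)t-b(S)t^2/2\qquad\text{for all }t>0.$$

If $\mu(S)\ge k/2$, then $\mu(S)-3\delta\ge2k/5$. Thus $b(S)>0$, and maximization over $t$ yields $r\ge2k^2/(25b(S))$. This proves (8).

To prove (9), take the arrival times independent of $Z$. The inequality $\rho(Z)\le\rho(R_x)+\sum_{i\in Z}\rho(i\mid R_x)$ gives $\mathbb E\rho(Z)\le g(x)+tg'(x)$. Averaging over $x\in[0,t]$ gives $\mathbb E\rho(Z)\le2g(t)$, and (10) applies. This comparison adapts the Poisson clock argument of Calinescu, Chekuri, Pál & Vondrák (2007).

*Stage 2: Clusters.* Start with $S=\mathcal I$, for which $\mu(S)=k$. As long as $\mu(S)\ge k/2$, remove from $S$ a set

$$K=\{i\in S:f(i\mid A_K)\le1/4\},\qquad f(A_K)\le a,$$

of size $b(S)$. We call these sets *clusters*. By (8), each has at least $k^2/(16r)$ elements, and their union has $\mu$-measure above $k/2$.

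Group the clusters by the value of $\lfloor\log_2|K|\rfloor$. There are at most $L$ groups, so the union $W$ of some group satisfies $\mu(W)\ge15\delta$. We retain only this group. Let $b$ be the size of its first cluster. When that cluster was removed, $W$ was contained in $S$. Hence

$$b(W)\le b,\qquad k^2/(16r)\le b\le n. \tag{11}$$

Every retained cluster has more than $b/2$ elements. After adding empty clusters, with $A_K=\emptyset$, we may assume that the number $N$ of clusters satisfies $n/b\le N\le2n/b$. By Lemma 4.1(ii), $|T\cap K|\le2a$ for each of them.

Define

$$p=\frac{\delta^2}{16rb},\qquad u=\frac{\delta^2b}{16ran}.$$

These parameters satisfy

$$p\le1,\qquad1\le2a\le u\le k. \tag{12}$$

Indeed, (11) gives $p\le\delta^2/k^2$, and $a=30Lr\ge15$. From (11) and (7),

$$u\ge\frac{\delta^2k^2}{256r^2an}>\frac{k^4r^2}{\delta^4a}=\frac{k^2}{\delta^2}\,a\ge2a.$$

Finally, $15\delta\le\mu(W)\le2aN\le4an/b$, whence $u\le\delta/(60r)\le k$.

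*Stage 3: A sparse list.* We build a list in $q=\lceil\delta/a\rceil$ rounds. In round $j$, draw a cluster $K_j$ uniformly and independently. With $U_0=\emptyset$, put

$$U_j=U_{j-1}\cup A_{K_j},\qquad W_j=\{i\in W:f(i\mid U_{j-1})>1/2\},$$

and append the elements of $B_j=(K_j\cap W_j)(p/u)$ to the list. Let $Z_j=B_1\cup\dots\cup B_{j-1}$.

Every $i\in B_j$ has $f(i\mid U_{j-1})>1/2$ and $f(i\mid U_j)\le1/4$. Thus no element is listed twice. By Lemma 4.1(iii), $f(Y)$ is at least a quarter of the number of rounds in which some element is accepted.

Given $\rho$ and the list, round $j$ has an acceptance with probability at least $\frac12\min\{1,\rho(B_j\mid Z_j)\}$. We may generate $B_j$ by sampling first with probability $p$ and then with probability $1/u$. Lemma 4.1(iv) then yields

$$r\ge\frac1{16uN}\sum_{j=1}^q\sum_K\mathbb E\min\big\{u,\ \rho\big((K\cap W_j)(p)\mid Z_j\big)\big\}.$$

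Choose the index $j$ with the smallest inner sum, and write $Z=Z_j$, $W'=W_j$ and $K'=K\cap W'$. Then

$$\sum_K\mathbb E\min\{u,\rho(K'(p)\mid Z)\}\le\frac{16uNr}q\le\frac{32unra}{b\delta}=2\delta. \tag{13}$$

The pair $(Z,W')$ is independent of $(\rho,T)$. Since $j-1\le\delta/a$, we have $f(U_{j-1})\le\delta$ and

$$\mathbb P\{i\in Z\}\le\frac\delta a\cdot\frac1N\cdot\frac pu\le\frac\delta a\cdot\frac bn\cdot\frac{an}{b^2}=\frac\delta b.$$

Lemma 4.1(ii), and (9) with $S=W$, now give

$$\mathbb E|T\cap W'|\ge13\delta,\qquad\mathbb E\rho(Z)\le6\delta. \tag{14}$$

*Stage 4: A denser list.* Sample $(Z,W')$ as above, and build a new list in $\ell=\lceil Nu/k\rceil$ rounds. In each round, draw a cluster $K$ uniformly and independently, and append those elements of $K'(p)$ that have not yet been listed.

Fix a round. Let $O$ and $Y$ be the sets listed and accepted before it, and let $D=Z\cup O$. Since $\rho\le k$ and $u\le k$, we have $\rho(\cdot\mid Z)\le(k/u)\min\{u,\rho(\cdot\mid Z)\}$. Subadditivity, (13) and (14) imply

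$$\mathbb E\rho(D)\le6\delta+\frac{\ell-1}N\cdot\frac ku\cdot2\delta\le8\delta. \tag{15}$$

Condition on $(\rho,T,Z,W',O,Y)$, and denote by $\mathbb E'$ the expectation over a fresh sample $K'(p)$. By submodularity, an element $i\in K'$ is accepted in this round with probability at least $(p/N)\pi_i$, where

$$\pi_i=\mathbb E'\rho(i\mid D\cup K'(p))\in[0,1].$$

By Lemma 4.1(ii), the conditional expected increase of $f(Y)$ is at least

$$\frac pN\sum_{i\in T\cap W'}\pi_ic_i(Y)\ge\frac pN\Big(\sum_{i\in T\cap W'}\pi_i-f(Y)\Big). \tag{16}$$

For any set $B$, the difference $\rho(T\cap K'\mid D)-\rho(T\cap K'\mid D\cup B)$ is at most $\rho(B\mid D)\le\rho(B\mid Z)$. It is also at most $|T\cap K|\le2a\le u$. Consequently,

$$\sum_{i\in T\cap K'}\pi_i\ge\rho(T\cap K'\mid D)-\mathbb E'\min\{u,\rho(K'(p)\mid Z)\}.$$

Summed over $K$, the first terms on the right give at least $\rho(T\cap W'\mid D)\ge|T\cap W'|-\rho(D)$. By (13)–(15), the expectation of (16) is therefore at least

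$$\frac pN(13\delta-8\delta-2\delta-r)\ge\frac{2\delta p}N.$$

Adding the contributions of the $\ell$ rounds, we conclude that

$$r\ge\frac{2\delta pu}k=\frac{2\delta^6}{256\,nk^2r^3},$$

which contradicts (7). $\square$

## 5 The Upper Bound for General Problems

We now return to (1). The allocations may involve many units per location, and the rewards may differ arbitrarily between scenarios.

**Theorem 5.1** *Assume (A1)–(A3), and let $\Lambda=\log_2(2nM)$. Then there is an admissible $\bar F$ such that*

$$J^*\le C\,n^{1/4}\Lambda^{13/2}J(\bar F),$$

*where $C$ is an absolute constant.*

**Proof.** Let $V(\xi)=\max_{s\in X(\xi)}F(s)$. Then

$$J^*\le\mathbb E\max_{s\in X(\xi)}G(s,\xi)+\mathbb EV.$$

A sufficiently small admissible perturbation of $\bar F=0$ earns at least the first term. In view of (A3) and Section 2, it suffices to find an ordering whose greedy solution satisfies $\mathbb EV=O(n^{1/4}\Lambda^{13/2})\,\mathbb EF(s(\xi))$. Note that (A1) makes $F$ subadditive and concave in each coordinate. We write $\mathbf 1_A$ for the indicator vector of $A$.

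*Stage 1: Normalization.* Fix $\xi$ with $V(\xi)>0$, and let $s^*$ attain $V(\xi)$. Group its positive coordinates into the ranges $[m,2m)$, where $m$ is a power of two. There are at most $\Lambda$ groups. By subadditivity and monotonicity, one of them, say $I$, satisfies $F(m\mathbf 1_I)\ge V(\xi)/(2\Lambda)$.

Add the vectors $me_i$, $i\in I$, in index order, and let $d_1\ge d_2\ge\cdots$ be the sorted increments of $F$. Since $\sum_{j\le n}1/j\le\Lambda$, some $j$ satisfies $jd_j\ge V(\xi)/(2\Lambda^2)$. Round $j$ and $d_j$ down to powers of two, denoted $k$ and $w$. Then

$$kw\ge V(\xi)/(8\Lambda^2). \tag{17}$$

Let $T(\xi)$ consist of the $k$ locations with the largest increments, arranged in index order. Since $m\mathbf 1_{T(\xi)}\in X(\xi)$, condition (6) holds with $f(A)=F(m\mathbf 1_A)/w$ and $\rho$ given by (3).

Put $\Delta=8\Lambda^2n$ and $\kappa=\lceil\log_2(4n\Delta^2)\rceil=O(\Lambda)$. Classify the scenarios by $m$, $k$ and the residue of $\log_2w$ modulo $\kappa$. There are at most $\Lambda^2\kappa$ classes, so one class $\mathcal C$ satisfies

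$$\mathbb E\big[kw\,\mathbf 1\{\xi\in\mathcal C\}\big]\ge\frac{\mathbb EV}{8\Lambda^4\kappa}. \tag{18}$$

From now on $m$ and $k$ are fixed. We call $w$ the *level* of a scenario in $\mathcal C$. Distinct levels differ by a factor of at least $4n\Delta^2$.

*Stage 2: Combining the levels.* Let $\mathcal I_w$ be the union of the sets $T(\xi)$ over the scenarios of level $w$. These scenarios have $V(\xi)\le\Delta w$ by (17), and hence

$$w\le F(me_i)\le\Delta w,\qquad i\in\mathcal I_w. \tag{19}$$

In particular, the sets $\mathcal I_w$ are disjoint. Apply Theorem 4.2 on $\mathcal I_w$ to the conditional distribution of the scenarios of level $w$. Let $\sigma_w$ be the best list and $r_w$ its value.

Concatenate the lists $\sigma_w$ in decreasing order of $w$. Replace each location by its first $m$ slots, and append all remaining slots.

Consider a scenario of level $w$, and let $Z$ be the set of locations listed before $\sigma_w$. For $i\in Z$, the vector $m\rho(i)e_i$ is feasible. Concavity and (19) give

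$$\Delta w\ge V(\xi)\ge\rho(i)F(me_i)\ge4n\Delta^2w\,\rho(i).$$

Thus $\rho(Z)\le1/(4\Delta)$.

For $i\in\sigma_w$, let $P_i$ be the set of its predecessors in $\sigma_w$, and put $x_i=\rho(i\mid P_i)$ and $x_i'=\rho(i\mid Z\cup P_i)$. Then $x_i'\le x_i$ and

$$\sum_i(x_i-x_i')=\rho(\sigma_w)-\rho(\sigma_w\mid Z)\le\rho(Z)\le\frac1{4\Delta}.$$

Let $Y$ and $Y'$ contain each $i\in\sigma_w$ independently, with probabilities $x_i$ and $x_i'$ respectively. By (4), the greedy solution has $s_i(\xi)\ge mx_i'$. Monotonicity and concavity in each coordinate give the first inequality below, and (19) gives the second:

$$F(s(\xi))\ge\mathbb E\{F(m\mathbf 1_{Y'})\mid\xi\}\ge\mathbb E\{F(m\mathbf 1_Y)\mid\xi\}-w/4.$$

Since $r_w\ge1/2$, the conditional expectation of $F(s(\xi))$ at level $w$ is at least

$$w\Big(r_w-\frac14\Big)\ge\frac{wr_w}2\ge\frac{kw}{1320\,\Lambda^{3/2}n^{1/4}}.$$

Averaging over the levels and using (18) completes the proof. $\square$

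## 6 The Loss from Learning the Slopes

The slopes constructed in Theorem 5.1 express priorities, and they need not resemble the marginal values of $F$. We now show that this distinction matters.

Let $M=1$ and $G=0$, so that an approximation has the form $\bar F^t(s)=\sum_iv_i^ts_i$. Define

$$\eta_i(s)=F\big(s+(1-s_i)e_i\big)-F\big(s-s_ie_i\big).$$

This is the right slope of $F$ when $s_i=0$ and the left slope when $s_i=1$. Applied to (1), the optimizing version of SPAR with two-sided observations is as follows.

**Step 0** Choose $v^1\in[-B,B]^n$ and put $t=1$.

**Step 1** Draw $\xi^t$ independently of the past, and let $s^t$ be any maximizer of $\bar F^t$ over $X(\xi^t)$.

**Step 2** Let $v^{t+1}$ be the projection of $(1-\alpha_t)v^t+\alpha_t\eta(s^t)$ on $[-B,B]^n$. Replace $t$ by $t+1$ and return to Step 1.

Take $n=3k$ locations, divided into sets $I_0,I_1,I_2$ of size $k$, and let

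$$F(s)=\sum_{i\in I_0}s_i+4\min\Big\{1,\sum_{i\in I_1}s_i\Big\}+4\min\Big\{1,\sum_{i\in I_2}s_i\Big\}.$$

The scenario $\xi$ equals 1 or 2 with equal probabilities. In scenario $\xi$, up to $k$ vehicles can be sent to the locations in $I_0\cup I_\xi$.

**Theorem 6.1** *Assume that $B\ge4$ and that the stepsizes $\alpha_t\in(0,1]$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. In the instance above, some admissible function earns $J^*=n/3+3$. However, for every starting point, almost surely $J(\bar F^t)=4$ for all sufficiently large $t$.*

**Proof.** It is optimal to send one vehicle to $I_\xi$ and the others to $I_0$, which earns $k+3$. To obtain this decision from (2), give slope 4 to one location in each of $I_1$ and $I_2$, slope $-1$ to their other locations, and distinct slopes in $(0,1)$ to the locations in $I_0$.

All observations lie in $[0,4]$, so the projection is inactive. For $i\in I_0$ we have $\eta_i=1$, and hence $v_i^t\to1$. For $i\in I_1$ we have $\eta_i(s^t)=4$ whenever $\xi^t=2$. Therefore $v_i^t\ge y^t$, where

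$$y^1=-B,\qquad y^{t+1}=(1-\alpha_t)y^t+4\alpha_t\mathbf 1\{\xi^t=2\}.$$

This is the Robbins–Monro recursion for the mean of bounded, independent, identically distributed variables, so $y^t\to2$ almost surely. The same argument applies to $I_2$.

Eventually all slopes are positive, and every slope in $I_1\cup I_2$ exceeds every slope in $I_0$. The unique solution of (2) then sends all $k$ vehicles to $I_\xi$, where they earn 4. $\square$

There is no conflict with the convergence theorems for SPAR, which assume a separable objective and, in the optimizing version, a fixed feasible set.

For $M=1$ and $G=0$, a loss of order $n$ is the worst possible at a fixed point of the learning rule. Indeed, suppose that $v=\mathbb E\eta(s(\xi))$, where $s(\xi)$ maximizes $\langle v,s\rangle$ over $X(\xi)$, and let $J=\mathbb EF(s(\xi))$. Assumption (A1) gives $F(x)\le F(s)+\langle\eta(s),x\rangle$, and hence $F(x)\le J+\langle v,x\rangle$. For $x\in X(\xi)$,

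$$\langle v,x\rangle\le\langle v,s(\xi)\rangle\le\sum_is_i(\xi)F(e_i)\le nF(s(\xi)).$$

It follows that $J^*\le(n+1)J$.

## 7 The Role of the Assumptions

We close with two examples, both with $M=1$. The first shows that, without (A2), the bound of order $\sqrt n$ mentioned in the Introduction is best possible up to logarithms.

**Example 7.1** Take $k\ge2$ regions of $k$ locations each, $F$ as in (5), $G=0$ and $d=\lceil2\ln k\rceil$. Let $T$ contain one uniformly chosen location from each region, independently. A set of locations is feasible if it lies in $T$ or in a union of $d$ regions. Then $J^*=k=\sqrt n$.

Given an admissible $\bar F$, use the positive parts of its slopes as weights. Let $H$ be the total weight of the $d$ heaviest regions. If $H=0$, nothing is selected. Otherwise the solution of (2) can earn more than $d$ only if $T$ has weight at least $H$.

The part of $T$ in the $d$ heaviest regions has mean weight $H/k$, so its weight reaches $H/2$ with probability at most $2/k$. The weight of the remaining part, multiplied by $d/H$, is a sum $S$ of independent variables in $[0,1]$ with $\mathbb ES\le1$. Hence $\mathbb Ee^S\le e^{e-1}<6$ and $\mathbb P\{S\ge d/2\}\le6/k$. Therefore

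$$J(\bar F)\le d+8\le\ln n+9.$$

The second example shows that net costs in the first stage can make the price linear.

**Example 7.2** Let $F(s)=\min\{1,\sum_is_i\}$ and $G(s,\xi)=-(1-\epsilon)\sum_is_i$, where $\epsilon=1/(n+2)$. With probability $1/n$ the feasible set is $\{0,1\}^n$. Otherwise it is $\{0,e_i\}$ for a uniformly chosen $i$. Then $J^*=\epsilon$.

An admissible function selects the available locations whose slopes exceed $1-\epsilon$. If at most one slope does so, $J(\bar F)\le2\epsilon/n$. If two or more do, $J(\bar F)\le\epsilon-(1-2\epsilon)/n=0$. The price of separability is thus at least $n/2$.

We have not determined whether the logarithmic factor in Theorem 5.1 is necessary, whether its guarantee can be attained from slope observations alone, or how the exponent changes over longer horizons.
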